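# On the Work Needed to Save I/O by Recomputation in the CYK Algorithm and in Related DP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much recomputation is needed to save I/O in the interval dynamic program underlying matrix chain multiplication and the Cocke-Younger-Kasami (CYK) algorithm. The model is the red-blue pebble game, with input size $n$, cache size $M$, and I/O counted in words. For $5n\le M\le cn^2$, where $c>0$ is a small constant, every schedule with work at most $n^3 2^{cn^2/M}$ performs $\Omega(n^3/\sqrt M)$ I/O operations. Conversely, work $n^3 2^{O(n^2/M)}$ suffices to perform only $n+1$. Both bounds hold for every order of aggregating partial results. For polynomial work, the threshold cache size is therefore $\Theta(n^2/\log n)$, whereas for unlimited work it is known to be $\Theta(n)$.

We also classify fixed grammars in Chomsky normal form. Suppose that the whole CYK table is computed, with one word per variable and substring and a freely chosen aggregation order. For $Cn\le M=o(n^2/\log n)$, with $C$ a large constant, and a polynomial work budget of sufficiently high degree, the I/O complexity is $\Theta(n)$, $\Theta(n^2\log(n^2/M))$ or $\Theta(n^3/\sqrt M)$. The recursion structure of the grammar determines which case occurs.

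## 1 Introduction

A value that does not fit in the cache can be sent to slow memory and fetched later, or it can be discarded and computed again. The first choice costs data movement and the second costs arithmetic. The usual definition of I/O complexity charges only for the first, so it does not reveal whether a saving obtained by recomputation is affordable.

Dynamic Programming (DP) over intervals is a striking example. De Stefani and Gupta [5] showed that, without recomputation, it requires $\Omega(n^3/\sqrt M)$ I/O operations for all cache sizes $M$ up to a constant times $n^2$. With recomputation the same bound holds for $M$ below a small multiple of $n$, but $O(n)$ operations suffice as soon as $M\ge 2n$. The schedule attaining this is the plain recursion, whose work is $\Theta(3^n)$.

In this work we ask how much of that work is necessary. For instance, with a cache of size $n^{3/2}$, can a polynomial amount of recomputation save I/O asymptotically? If not, how much recomputation does it take?

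**Previous and related work:** The red-blue pebble game is due to Hong and Kung [7]. Cherng and Ladner [3] gave schedules for interval DP with $O(n^3/\sqrt M)$ I/O operations and no recomputation. The closest work to ours is [5], whose family of graphs we study. It treats the two extremes of no recomputation and unlimited recomputation, and gives no bound in terms of work. For some other algorithms, such as Strassen's, even unlimited recomputation saves at most a constant factor [1].

Superpolynomial time-space trade-offs in the ordinary pebble game are known for specially designed graphs, notably stacks of superconcentrators [10]. Tompa [15] proved one for a natural algorithm, transitive closure by repeated squaring. We are not aware of a published trade-off of this kind for interval DP.

Our main tool comes from online coloring. Kierstead [9] proved that First-Fit colors an interval graph with a number of colors linear in its clique number. Pemmaraju, Raman and Varadarajan [14] gave a short proof by their *column construction*, whose analysis was sharpened in [13]. We add a random selection rule to that construction, which turns it into an exponential counting bound.

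We also use the Loomis-Whitney inequality [12] in the manner of Irony, Toledo and Tiskin [8], and a variant of the random deletion proof of Hansel's lemma [6]. The intermediate case of our classification has the same form as the upper bound of Blelloch and Gu [2] for sequence alignment with general gap costs, and our schedule for it uses a similar divide-and-conquer idea.

**Summary of results:** Let $5n\le M\le cn^2$ for a small absolute constant $c$. For every graph in the family of [5], and every I/O budget $Q$ with $n+1\le Q<n^3/(500\sqrt M)$, the least work of a schedule meeting the budget is

$$n^3\,2^{\Theta(n^2/M)}$$

(Corollary 8). Saving a large constant factor thus costs as much work, up to the constant in the exponent, as removing all avoidable I/O. For $M=n^{3/2}$ this work is $2^{\Theta(\sqrt n)}$. The same formula gives the time needed to pebble these graphs with $M$ pebbles.

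For CYK with a fixed grammar, recomputation may be cheap for some variables and expensive for others. Under the conventions of Section 5.1, we show that this leads to exactly three I/O complexities, and we describe the grammars having each of them (Corollary 13).

All lower bounds concern executions of the given recurrences, and not arbitrary algorithms for the underlying problems. Context-free languages, for example, can be recognized in $O(\log^2 n)$ space by a different method [11].

## 2 Preliminaries

We index subproblems by *spans* $(i,j)$ with $0\le i<j\le n$. The span $(i,j)$ has *row* $i$, *column* $j$ and *length* $j-i$. The values $S(i,i+1)$ are the inputs, and the others are given by

$$S(i,j)=\bigoplus_{i<k<j}S(i,k)\otimes S(k,j),$$

where $\oplus$ is associative and commutative. The output is $S(0,n)$. Up to a shift of the first index, this is the prototype algorithm of [5].

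**Computational Directed Acyclic Graphs:** A CDAG has one vertex for each input and each operation, with an edge from each operand to the operation using it. Each copy of the value of a vertex occupies one word.

**I/O model:** The cache holds at most $M$ words and is initially empty. The inputs start in an unbounded slow memory. A *schedule* is a sequence of moves of four kinds:

- *compute* a non-input vertex whose predecessors are in the cache, placing the result in a free word of the cache;
- *read* a value from slow memory;
- *write* a value to slow memory;
- *evict* a value from the cache.

A schedule must compute every non-input vertex at least once and write the output. Its *work* is its number of compute moves, and its *I/O operations* are its reads and writes. Allowing a result to overwrite an operand changes $M$ by at most one. If an I/O operation may move $B$ words, all our lower bounds hold after division by $B$.

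*Time* $t$ refers to the state after move $t$. An *interval* is a nonempty finite set of consecutive integers.

## 3 CDAG construction

A CDAG in the family $\mathcal G(n)$ of [5] has one *cell* for each span. A cell of length one is a single input vertex, which is also its root. A longer cell $(i,j)$ is a binary tree of arbitrary shape, directed towards its *root*, with one *leaf* for each $k$ with $i<k<j$. The predecessors of this leaf are the roots of the cells $(i,k)$ and $(k,j)$. We call these two cells *operands* of the leaf and of the cell $(i,j)$.

Different cells are vertex-disjoint. The operands of a cell are exactly the shorter cells in its row and in its column. A cell is *deep* if its length is at least $n/4$.

**Analysis of CDAG properties:** A *segment* of a schedule is an interval of times $[t_0,t_1]$ whose moves $t_0+1,\dots,t_1$ include at most $M$ I/O operations. The moves of a schedule with $Q$ I/O operations can be partitioned into $\lceil Q/M\rceil$ segments. Relative to a fixed segment, we use the following terms.

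- A cell is *marked* if one of its vertices is in the cache at time $t_0$ or $t_1$, or is read or written in the segment. At most $3M$ cells are marked.
- For an unmarked cell, consider the maximal subintervals of the segment throughout which the cache holds some vertex of the cell. Such a subinterval is a *run* of the cell if the root is in the cache at one of its times.
- A cell is *fresh* if it is unmarked and has a run. It is *present* if it is marked or fresh.

In particular, a cell whose root is in the cache at some time of the segment is present.

**Lemma 1.** *(a) Every time lies in at most $M$ runs. (b) During each run of a cell, all vertices of that cell are computed. Consequently the run meets a run of every unmarked operand of the cell.*

*Proof.* Part (a) holds because cells are vertex-disjoint and the runs of one cell are disjoint.

For (b), no vertex of the cell is in the cache just before the run, and none is read during it. So every vertex of the cell held during the run is computed during the run, at a time when its predecessors are in the cache. Induction from the root shows that all its vertices are computed. When a leaf is computed, the roots of its operands are in the cache, so that time lies in a run of each of them that is unmarked. ∎

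**Lemma 2.** *For every leaf of every cell $v$, one can designate a move computing that leaf, no later than the first computation of the root of $v$, such that $v$ and both operands of the leaf are present in any segment containing that move.*

*Proof.* Designate the first computation of the root of $v$. Given the designated computation of an internal vertex of the tree, trace the copy of each child that it uses back through reads and writes. Designate the computation that produced this copy. This reaches every leaf.

Suppose a segment contains the designated computation of a leaf. The roots of its operands are then in the cache, so the operands are present. If the segment also contains the designated computation of the root, then $v$ is present. Otherwise, some vertex on the path from the leaf to the root is computed in the segment, and the resulting value is used after the segment. That value is in the cache at time $t_1$ or is written in the segment, so $v$ is marked. ∎

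## 4 I/O analysis for computations with bounded work

Lemma 1(b) resembles the defining property of First-Fit coloring, in which an interval meets an interval of every smaller color. In our setting, a group of runs meets a much larger group of runs at every lower level. Either many of these overlap, which uses cache, or they are spread out in time, which multiplies the work. We first make this alternative precise.

### 4.1 Two lemmas on intervals

Families of intervals are counted with multiplicity.

**Lemma 3** (Proof in Appendix A). *Let $u\ge1$ be an integer, and let $\mathcal F$ be a family of at least $67u$ intervals, each meeting an interval $I$. Then at least one of the following holds:*

1. *$I$ contains 16 pairwise disjoint intervals, each containing at least $u$ members of $\mathcal F$;*
2. *some $u$ members of $\mathcal F$ have as their union an interval $J$ that meets $I$, and every point of $J$ lies in at least $u$ members of $\mathcal F$.*

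The interval $J$ need not lie inside $I$, so we cannot simply recurse on nested intervals. The next lemma overcomes this. Rules (D) and (N) in its proof, and their analysis, follow the column construction [13, 14]. Rule (R) is the addition.

**Lemma 4.** *Let $\mathcal I_1,\dots,\mathcal I_{q+1}$ be families of intervals with $\mathcal I_{q+1}\neq\emptyset$, and let $H_1,\dots,H_q$ be sets of integers. Suppose that:*

*(i) every integer lies in at most $q/40$ of the sets $H_\ell$;*

*(ii) whenever $\ell<\ell'$, every $I\in\mathcal I_{\ell'}$ contains 16 pairwise disjoint members of $\mathcal I_\ell$, or meets a member of $\mathcal I_\ell$ that is contained in $H_\ell$.*

*Then every finite set $P_0$ of integers meeting all members of all the families has at least $2^q$ elements.*

*Proof.* Let $\eta_t(s,\ell)$ be the number of the sets $H_s,\dots,H_\ell$ that contain $t$. We construct random sets $P_0\supseteq P_1\supseteq\dots\supseteq P_q$. At step $\ell$, draw a uniform residue modulo 16, independently of earlier steps. A point $t\in P_{\ell-1}$ is retained in $P_\ell$ exactly when one of the following rules applies.

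- **(D)** $\eta_t(s,\ell)>(\ell-s+1)/8$ for some $1\le s\le\ell$. This includes the case $t\in H_\ell$.
- **(N)** The immediate left or right neighbor of $t$ in $P_{\ell-1}$ lies in $H_\ell$.
- **(R)** The rank of $t$ in $P_{\ell-1}$ has the drawn residue.

*Some point always survives.* We show by induction on $\ell$ that $P_\ell$ meets every $I\in\mathcal I_{\ell'}$ with $\ell'>\ell$. This is given for $\ell=0$. For $\ell\geq1$, the induction hypothesis says that $P_{\ell-1}$ meets $I$ and all members of $\mathcal I_\ell$.

If $I$ contains 16 disjoint members of $\mathcal I_\ell$, it contains 16 consecutive points of $P_{\ell-1}$, and (R) retains one of them. Otherwise $I$ meets some $J\in\mathcal I_\ell$ with $J\subseteq H_\ell$. Choose $t\in I\cap P_{\ell-1}$ and $t'\in J\cap P_{\ell-1}$ as close together as possible. Since $I\cup J$ is an interval, no point of $P_{\ell-1}$ lies strictly between them. So (D) or (N) retains $t$. In particular, $P_q\ne\emptyset$.

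*A survivor satisfies (R) at least $q/2$ times.* Fix $t\in P_q$. Take the last step $\ell$ at which (D) applies to $t$, together with a witnessing range $[s,\ell]$, and repeat with the steps before $s$. This covers all steps at which (D) applies by disjoint ranges, each of size less than $8\eta_t(s,\ell)$. By (i), there are at most $8q/40=q/5$ such steps.

Each point $t'$ that serves as the left neighbor of $t$ does so during a range of consecutive steps $[s,\ell]$, and these ranges are disjoint. If $t'$ is deleted at step $\ell$, it fails (D), so $\eta_{t'}(s,\ell)\le(\ell-s+1)/8$. At most one left neighbor is never deleted, and for it $\eta_{t'}(s,\ell)\le q/40$. The same holds on the right. Hence (N) applies to $t$ at most $2(q/8+q/40)=3q/10$ times. At least $q/2$ steps remain, and (R) applies at each of them.

*Counting.* Fix $t\in P_0$ and a set of at least $q/2$ steps. The probability that $t$ satisfies (R) at all of these steps is at most $16^{-q/2}$. There are at most $2^q$ sets of steps, so $\Pr[t\in P_q]\le 2^{-q}$. Therefore $1\le\mathbb E|P_q|\le 2^{-q}|P_0|$. ∎

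### 4.2 I/O lower bound

**Lemma 5.** *There is an absolute constant $c>0$ with the following property. Let $G\in\mathcal G(n)$ and $n\le M\le cn^2$. In a segment with at most $n^3 2^{cn^2/M}$ compute moves, fewer than $M$ deep cells are fresh.*

*Proof.* Suppose that at least $M$ deep cells are fresh.

*Parameters.* Let $\beta\ge2^{17}$ be a constant, and let $c$ be sufficiently small in terms of $\beta$. Note that $n\ge 1/c$. Put

$$b=\lceil\beta M/n\rceil,\qquad u=b^2,\qquad q=\left\lfloor \frac{n}{1400b}\right\rfloor .$$

Then $\beta\le b\le2\beta M/n$, and for small $c$ we have

$$u\le M,\qquad q\ge\frac{n}{2800b}\ge\frac{n^2}{5600\beta M},\qquad \frac Mu\le\frac{n}{\beta b}\le\frac{2800q}{\beta}\le\frac q{40}.\tag{1}$$

*Strips.* Choose $2q$ disjoint ranges of $70b$ consecutive integers inside $[n/10,n/5)$. A *strip* is the set of cells whose length lies in one of these ranges. At most $3M/u\le q$ strips contain more than $u$ marked cells. Select $q$ of the other strips, and number them $1,\dots,q$ by increasing length.

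For $\ell\le q$, let $\mathcal I_\ell$ consist of the subintervals of the segment that contain runs of $u$ distinct cells of strip $\ell$. Let $H_\ell$ be the set of times lying in runs of at least $u$ cells of strip $\ell$. Let $\mathcal I_{q+1}$ consist of the segment itself, which contains runs of $u$ distinct deep cells.

*Hypotheses of Lemma 4.* By Lemma 1(a), a time lies in at most $M/u\le q/40$ of the sets $H_\ell$. This is (i).

For (ii), let $I\in\mathcal I_{\ell'}$ and $\ell<\ell'$. Then $I$ contains runs of $b^2$ cells, all longer than the cells of strip $\ell$. They occupy at least $b$ rows or at least $b$ columns. Each of these rows, or columns, contains $70b$ of their operands in strip $\ell$. This gives $70u$ distinct operands, at least $69u$ of them unmarked. By Lemma 1(b), each unmarked one has a run meeting $I$. Apply Lemma 3 to one such run per operand. Its two alternatives are those of (ii).

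*Work.* By Lemma 1(b), every member of every family $\mathcal I_\ell$ contains at least $u(n/10-1)\ge un/20$ compute moves of the segment. So we may take $P_0$ to be the set of times of every $\lceil un/20\rceil$-th compute move of the segment. By Lemma 4 and (1), the number of compute moves is at least

$$2^q\,\frac{un}{20}\ \ge\ \frac{2^q\,n^3}{20\cdot2800^2\,q^2}\ >\ n^3 2^{q/2}\ \ge\ n^3 2^{cn^2/M}.$$

The strict inequality holds because $q\ge1/(5600\beta c)$ is large, and the last one holds for $c\le 1/(11200\beta)$. This is a contradiction. ∎

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every $G\in\mathcal G(n)$ and $n\le M\le cn^2$, every schedule with work at most $n^3 2^{cn^2/M}$ performs at least $n^3/(500\sqrt M)$ I/O operations.*

*Proof.* Consider the leaves whose operands are both deep. They correspond to the triples $i<k<j$ with $k-i\ge n/4$ and $j-k\ge n/4$. Their number is

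$$\binom{n-2\lceil n/4\rceil+3}{3}\ge \frac{n^3}{50}.$$

Partition a schedule with $Q$ I/O operations into $\lceil Q/M\rceil$ segments. By Lemma 5, fewer than $4M$ deep cells are present in each. If a segment contains the designated computation of the leaf $(i,k,j)$, then by Lemma 2 the cells $(i,k)$, $(k,j)$ and $(i,j)$ are among them.

The Loomis-Whitney inequality [12] implies that a subset of $\mathbb Z^3$ whose three coordinate-plane projections each have at most $N$ elements has at most $N^{3/2}$ elements. A segment therefore accounts for at most $8M^{3/2}$ of our leaves. Hence $Q\ge n^3/(400\sqrt M)-M$. Since $M\le c^{3/2}n^3/\sqrt M$, the claim follows for small $c$. ∎

### 4.3 On the tightness of the bounds

We apply the recursion of [5] to blocks of cells. Requesting the operand blocks in a suitable order lets us keep all of them in the cache, so the shapes of the trees do not matter.

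**Theorem 7.** *For every $G\in\mathcal G(n)$ and $5n\le M\le n^2$, there is a schedule with $n$ reads, one write, and work at most $n^3 3^{10n^2/M}$.*

*Proof.* Let $b=\lfloor M/(5n)\rfloor$, so that $M/(10n)\le b\le n/5$. For $0\le x\le y\le\lfloor n/b\rfloor$, the *block* $\langle x,y\rangle$ consists of the cells $(i,j)$ with $\lfloor i/b\rfloor=x$ and $\lfloor j/b\rfloor=y$. It has at most $b^2$ cells, and its *height* is $y-x$.

Read the inputs and keep them in the cache throughout. Call $\mathrm{Block}(0,\lfloor n/b\rfloor)$, and then write the output. The procedure $\mathrm{Block}(x,y)$ has three steps.

1. For $e=1,\dots,y-x$ in this order, call $\mathrm{Block}(x,y-e)$ and $\mathrm{Block}(x+e,y)$, keeping the roots they return.
2. Compute the non-input cells of $\langle x,y\rangle$ by increasing length. Evaluate each tree in postorder and keep only its root.
3. Evict the non-input roots kept in step 1, and return the roots of $\langle x,y\rangle$.

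Every operand needed in step 2 was either returned in step 1 or is a shorter cell of the same block. So the procedure is valid.

We claim that a call of height $d$ holds roots from at most $2d+1$ blocks at a time, apart from the inputs. This is true in step 2. During a subcall of height $d-e$, the caller holds at most $2e-1$ blocks, and by induction the subcall holds at most $2(d-e)+1$. This proves the claim.

Only one tree is being evaluated at any time, and this takes at most $n$ words. The cache thus holds at most $(2n/b+1)b^2+2n\le5nb\le M$ words.

The number $N_d$ of calls generated by a call of height $d$, including itself, satisfies $N_d=1+2\sum_{d'<d}N_{d'}$. Hence $N_d=3^d$. Step 2 takes at most $2nb^2\le n^3$ compute moves, so the work is at most $n^3 3^{n/b}\le n^3 3^{10n^2/M}$. ∎

**Corollary 8.** *There is an absolute constant $c>0$ such that the following holds for every $G\in\mathcal G(n)$ and $5n\le M\le cn^2$. If $n+1\le Q<n^3/(500\sqrt M)$, then the least work of a schedule with at most $Q$ I/O operations is $n^3 2^{\Theta(n^2/M)}$. The least number of placements needed to pebble $G$ with $M$ pebbles in the ordinary pebble game is also $n^3 2^{\Theta(n^2/M)}$.*

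*Proof.* The first statement combines Theorems 6 and 7. The schedule of Theorem 7 is also a pebbling. Conversely, by keeping all inputs in the cache, a pebbling with $M$ pebbles becomes a schedule with cache size $2M$ and $n+1$ I/O operations. Theorem 6 applies to it once $c$ is halved. ∎

In particular, if $n\le M=o(n^2/\log n)$, then schedules with polynomial work need $\Omega(n^3/\sqrt M)$ I/O operations. If $M=\Omega(n^2/\log n)$, then polynomial work suffices to reach $n+1$.

## 5 I/O analysis for the Cocke-Younger-Kasami algorithm

### 5.1 Background on the CYK algorithm

Fix a grammar in Chomsky normal form with variable set $V$ and start variable $T$. We assume that it has a binary rule and that every variable derives a nonempty string. Constants in this section may depend on the grammar. For every variable $X$ and span $(i,j)$, CYK decides whether $X$ derives the corresponding substring.

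We allow an implementation to omit certain entries that are false for all inputs. Fix an integer $\lambda\ge1$ and a set $F\subseteq V\setminus\{T\}$ of variables that derive no string longer than $\lambda$. We regard $F$ and $\lambda$ as part of the grammar. The choice $F=\emptyset$ gives the standard algorithm, as in [5].

**CYK CDAG construction:** There is a cell $(X,i,j)$ for each variable $X$ and span $(i,j)$, except when $X\in F$ and $j-i>\lambda$. Cells of length one are inputs.

A longer cell $(X,i,j)$ has a leaf for each rule $X\to YZ$ and each $k$ such that $(Y,i,k)$ and $(Z,k,j)$ are cells. These two cells are the operands of the leaf. The leaves are combined by arbitrary binary trees, first within each rule and then across rules. A non-input cell without leaves is a single constant vertex, computable at any time.

Each value occupies its own word, so we do not pack several variables into one word. As in CYK, the whole table must be computed, but only the output $(T,0,n)$ must be written. The definitions of Section 3 carry over, and Lemmas 1 and 2 hold with the same proofs.

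**Types of grammars:** Define a directed multigraph on $V$. A rule $X\to YZ$ contributes two arcs:

- a *row arc* from $X$ to $Y$, which is *long* if $Z\notin F$;
- a *column arc* from $X$ to $Z$, which is *long* if $Y\notin F$.

A strongly connected component is *two-sided* if it contains both a long row arc and a long column arc, with their endpoints. A variable is *hard* if it lies in or can reach a two-sided component, and *easy* otherwise. Cells are hard or easy according to their variable. The grammar has

- **type I** if it has no hard variable;
- **type II** if it has a hard variable, but no rule $X\to YZ$ with $Y$ and $Z$ both hard;
- **type III** if it has a rule $X\to YZ$ with $Y$ and $Z$ both hard.

For $F=\emptyset$, a two-sided component exists exactly when some variable $X$ derives $\alpha X\gamma$ with $\alpha$ and $\gamma$ nonempty. Type I then means that the grammar is not *self-embedding* in the sense of Chomsky [4].

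For example, the rules $T\to XT\mid a$, $X\to YX\mid a$ and $Y\to a$ form a grammar of type I. Adding $T\to TX$ gives type II, and adding $T\to TT$ gives type III.

### 5.2 I/O lower bound

Hard variables reach a cycle, so they derive arbitrarily long strings and are not in $F$. Let $X$ and $Y$ be hard, and let $j-i\ge2$.

- If there is a row arc from $X$ to $Y$, then $(Y,i,j-1)$ is an operand of $(X,i,j)$. If the arc is long, so is $(Y,i,k)$ for every $i<k<j$.
- If there is a column arc from $X$ to $Y$, then $(Y,i+1,j)$ is an operand of $(X,i,j)$. If the arc is long, so is $(Y,k,j)$ for every $i<k<j$.

Fix a simple path of hard variables, possibly with no arcs. Start from a cell of its first variable, of length greater than $|V|$, and follow the path, shortening the span by one at each arc. We call the resulting sequence of cells a *chain*. Its last span is a fixed translate of its first. Chains along the same path from different starting cells are disjoint.

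Suppose a chain has no marked cell. By Lemma 1(b), any run of its first cell can be continued by a run of each later cell, so that consecutive runs meet. The union of these runs is an interval, which we call an *extended run*.

**Lemma 9.** *For every grammar there is $c>0$ such that, if $n\le M\le cn^2$, then at most $10|V|M$ deep hard cells are present in any segment with at most $n^3 2^{cn^2/M}$ compute moves.*

*Proof.* Otherwise some hard variable $X$ has at least $7M$ fresh deep cells. Choose a two-sided component reachable from $X$. In it, choose a long row arc from $X_1$ to $Y_1$ and a long column arc from $X_2$ to $Y_2$.

Define $b$, $u$, $q$, the strips and the sets $H_\ell$ as in Lemma 5, with $\beta=\max\{2^{17},|V|\}$. A strip now includes cells of all variables. Call a set of $u$ cells *wide* if it consists of $X_1$-cells occupying at least $b$ rows, or of $X_2$-cells occupying at least $b$ columns.

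For $\ell\le q$, let $\mathcal I_\ell$ consist of the subintervals of the segment that contain a run of each cell of some wide subset of strip $\ell$. Let $\mathcal I_{q+1}$ consist of the segment itself.

*The segment contains runs of a wide set of cells of length at least $n/5$.* Fix simple paths from $X$ to $X_1$ and from $X$ to $X_2$. Along each path, at most $3M$ chains contain a marked cell. So for at least $M\ge u$ of the fresh deep $X$-cells, neither chain contains a marked cell. Any $u$ of them occupy at least $b$ rows or at least $b$ columns. In the first case the ends of their chains to $X_1$ form a wide set, and in the second case the ends of their chains to $X_2$ do. These cells are fresh and have length at least $n/4-|V|\ge n/5$.

*Hypotheses of Lemma 4.* Condition (i) holds as before. For (ii), let $I\in\mathcal I_{\ell'}$ and $\ell<\ell'$. By symmetry, assume that the wide set of $I$ consists of $X_1$-cells.

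Choose $b$ of its rows, and in each take the $68b$ longest $Y_1$-cells of strip $\ell$. Each of these $68u$ cells is an operand of a cell of the wide set. Follow their chains along a fixed simple path from $Y_1$ to $X_2$. The chains stay in strip $\ell$, because $|V|\le b$. At most $u$ of them contain a marked cell. The others give at least $67u$ extended runs meeting $I$, one per chain.

Any $u$ of these chains end in $u=b^2$ distinct $X_2$-cells. These lie in at most $b$ rows, hence in at least $b$ columns, and so form a wide set. Moreover, a time lying in $u$ of the extended runs belongs to $H_\ell$, since the chains are disjoint. Lemma 3 now yields (ii).

*Work.* Because of the long arcs, every cell in one of our wide sets has at least $n/10-1$ leaves. The last paragraph of the proof of Lemma 5 therefore applies unchanged and gives a contradiction. ∎

**Theorem 10.** *For every grammar there is $c>0$ such that the following holds for $n\le M\le cn^2$ and all shapes of the trees. A schedule with work at most $n^3 2^{cn^2/M}$ performs $\Omega(n^2\log(n^2/M))$ I/O operations if the grammar has type II, and $\Omega(n^3/\sqrt M)$ if it has type III.*

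*Proof.* For type III, take a rule $X\to YZ$ with $Y$ and $Z$ hard, so that $X$ is hard too. It has at least $n^3/50$ leaves with two deep operands. By Lemmas 2 and 9 and the Loomis-Whitney inequality, a segment contains the designated computations of at most $(10|V|M)^{3/2}$ of them. We conclude as in Theorem 6.

For type II, let $K$ be a two-sided component, with a long row arc from $X_1$ to $Y_1$ and a long column arc from $X_2$ to $Y_2$. Put

$$r=n/\sqrt M,\qquad g=\lceil r\rceil,\qquad m=\lfloor n/4\rfloor,\qquad U=\{(i,j):0\le i<m,\ n-m<j\le n\}.$$

Note that $c^{-1/2}\le r\le\sqrt n$. Partition a schedule with $Q$ I/O operations into $\lceil Q/M\rceil$ segments, and group them into $E=\lceil Q/(gM)\rceil$ *epochs* of at most $g$ consecutive segments. Since $Q>(E-1)gM$ and $r^2M=n^2$, it suffices to prove $E=\Omega(r\log r)$.

A span in $U$ *appears* in an epoch if it is the span of a hard cell present in one of the epoch's segments. All spans in $U$ have length at least $n/2$. By Lemma 9, at most $\Delta=10|V|gM=O(n^2/r)$ of them appear in each epoch.

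*Step 1: reduction to spans with a single completion epoch.* For $X\in K$ and $z\in U$, let $\tau_X(z)$ be the epoch in which the root of $(X,z)$ is first computed. Call $z$ *pure* if $\tau_X(z)$ has the same value $\tau(z)$ for all $X\in K$.

Let $p=3|V|$. For any $X,Y\in K$, there is a walk in $K$ from $X$ to $Y$ that has fewer than $p$ arcs and uses both chosen long arcs. Shorten the span by one at every arc, except at one occurrence of each of these two arcs. There, shorten it so that each endpoint moves by $p$ in total. This shows that $(X,i,j)$ depends on $(Y,i+p,j-p)$. Hence, whenever both spans are in $U$,

$$\tau_Y(i+p,j-p)\le\tau_X(i,j).$$

The square $U$ splits into at most $2pm$ progressions with difference $(p,-p)$. Along each progression, the ranges $[\min_X\tau_X(z),\max_X\tau_X(z)]\subseteq[1,E]$ are ordered and overlap only at endpoints. So each progression has fewer than $E$ impure spans.

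If $E>m/(4p)$ we are done, because $r\log r=O(n)$. Otherwise the set $U'$ of pure spans has size at least $m^2/2$.

*Step 2: three inequalities.* For $z\in U'$, let $d(z)$ be the number of epochs in which $z$ appears. Let $a_1(z)$ be the number of $z'\in U'$ in the row of $z$ with $\tau(z')=\tau(z)$, including $z$ itself. Define $a_2(z)$ in the same way for its column.

For each epoch $e$, draw an independent uniform $\sigma_e\in\{-1,0,1\}$. *Keep* $z$ if $\operatorname{sgn}(\tau(z)-e)=\sigma_e$ for every epoch $e$ in which $z$ appears. This happens with probability $3^{-d(z)}$.

Let $z$ and $z'$ be kept spans in the same row, with $z$ the shorter. Then $(Y_1,z)$ is an operand of a leaf of $(X_1,z')$. By Lemma 2, the designated computation of this leaf lies in an epoch $e$ in which both spans appear, and $\tau(z)\le e\le\tau(z')$. The two signs at $e$ agree, so $\tau(z)=e=\tau(z')$.

Thus all kept spans in a row have the same value of $\tau$, and the sum of $1/a_1(z)$ over them is at most 1. The same argument applies to columns, using the arc from $X_2$ to $Y_2$. Taking expectations and summing over the $m$ rows or columns gives

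$$\sum_{z\in U'}\frac{3^{-d(z)}}{a_1(z)}\le m,\qquad\sum_{z\in U'}\frac{3^{-d(z)}}{a_2(z)}\le m.\tag{2}$$

Next, let $U_e=\{z\in U':\tau(z)=e\}$. These spans appear in epoch $e$, so $|U_e|\le\Delta$. The sum of $a_1(z)a_2(z)$ over $U_e$ is at most the sum of the row sizes of $U_e$ times the sum of its column sizes, which is $|U_e|^2$. Therefore

$$\sum_{z\in U'}a_1(z)a_2(z)\le\Delta|U'|.\tag{3}$$

*Step 3: combining them.* Let $\bar d$ be the mean of $d(z)$ over $U'$. Apply the inequality of arithmetic and geometric means to each of the three sums in (2) and (3), and multiply. The factors $a_1$ and $a_2$ cancel, leaving

$$9^{-\bar d}\le\left(\frac{m}{|U'|}\right)^2\Delta\le\frac{4\Delta}{m^2}=O(1/r).$$

For small $c$ this gives $\bar d=\Omega(\log r)$. Counting appearances gives $E\Delta\ge\bar d\,|U'|$, so $E=\Omega(r\log r)$. ∎

### 5.3 I/O upper bound

**Lemma 11.** *With the inputs in the cache, the root of any easy cell can be computed without I/O, using $O(n)$ further words and $O(n^{3|V|})$ work.*

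*Proof.* Let $K$ be the component of the cell's variable, and let $h$ be the number of components reachable from $K$, including $K$. We prove the bounds $O(hn)$ on space and $O(n^{3h})$ on work by induction on $h$.

Since $K$ is not two-sided, we may assume by symmetry that it contains no long column arc. Compute the cells with variables in $K$ row by row, for $i=n-1,\dots,0$, and by increasing length within a row. Stop at the requested cell. While working on row $i$, keep only the roots in rows $i,\dots,i+\lambda$.

Consider a leaf with operands $(Y,i,k)$ and $(Z,k,j)$. If $Y\in K$, the first operand is in the cache. If $Z\in K$, the column arc to $Z$ is not long. Then $Y\in F$ and $k\le i+\lambda$, so the second operand is in the cache.

An operand whose variable is outside $K$ is easy and has a smaller value of $h$. We compute it recursively when needed and evict it after use. There are $O(n^3)$ leaves, and the kept rows and the current tree take $O(n)$ words. ∎

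**Theorem 12.** *For every grammar there is a constant $C$ such that, for $Cn\le M\le n^2/2$, schedules with the following costs exist.*

| | Grammar | Trees | I/O operations | Work |
|---|---|---|---|---|
| (a) | any | any | $O(n)$ | $n^3 2^{O(n^2/M)}$ |
| (b) | type I | any | $O(n)$ | $O(n^{3\lvert V\rvert+2})$ |
| (c) | type II | suitably chosen | $O(n^2\log(n^2/M))$ | $O(n^{3\lvert V\rvert+3})$ |
| (d) | any | suitably chosen | $O(n^3/\sqrt M)$ | $O(n^3)$ |

*Proof.* In (a), (b) and (c), we read the inputs once and keep them in the cache.

(a) Use the procedure of Theorem 7 with $b=\lfloor M/(Cn)\rfloor$. A block now has at most $|V|b^2$ cells and a tree has $O(n)$ leaves, so $O(nb)$ words suffice. Every block is visited, so the whole table is computed.

(b) Apply Lemma 11 to each of the $O(n^2)$ cells.

(c) Compute every easy cell once, and again whenever it is needed as an operand, using Lemma 11. Each hard cell keeps one accumulator per rule. The order in which its leaves are added defines its trees. A leaf has at most one hard operand, which lies either in the same row as its cell, or in the same column and a row of larger index.

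We define a procedure $\mathrm{Solve}(R)$ that finishes the hard cells in an interval $R$ of rows. It assumes that their accumulators already include all leaves whose hard operand lies in a row beyond $R$. For the initial call, on all rows, this is vacuous.

- If $|R|\le M/(Cn)$, read the accumulators of $R$, finish its hard cells in the cache by increasing length, and write their roots.
- Otherwise split $R$ into halves $R_1$ and $R_2$, where $R_2$ has the larger indices, and call $\mathrm{Solve}(R_2)$. Then, for each column in turn, read its hard roots in $R_2$ and its accumulators in $R_1$. Add all leaves connecting the two, and write the accumulators back. Finally call $\mathrm{Solve}(R_1)$, whose assumption now holds.

One column involves $O(|R|)=O(n)$ words, and a base case involves $O(n|R|)$ words. Both fit in the cache for large $C$. Each level of the recursion moves $O(n^2)$ words, and there are $O(\log(n^2/M))$ levels. Each of the $O(n^3)$ leaves invokes Lemma 11 at most twice.

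(d) This is the standard blocked schedule, as in [3]. Take blocks of side $b=\Theta(\sqrt M)$ and process them by increasing height. For $\langle x,y\rangle$, keep its accumulators in the cache. Read the pairs $\langle x,w\rangle$ and $\langle w,y\rangle$ for $x<w<y$ one at a time, adding the corresponding leaves. Then read $\langle x,x\rangle$ and $\langle y,y\rangle$ if $x<y$, together with any inputs in the block. Finish the block by increasing length and write it. This moves $O((n/b)^3b^2)$ words and recomputes nothing. ∎

### 5.4 On the tightness of the bounds

Every schedule reads $\Omega(n)$ inputs to compute the cells of length two. Together with Theorems 10 and 12, this gives the classification.

**Corollary 13.** *For every grammar as in Section 5.1, there are constants $c,C>0$ with the following property. Suppose that*

$$Cn\le M\le cn^2\qquad\text{and}\qquad n^{3|V|+4}\le W\le n^3 2^{cn^2/M}.$$

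*Then the least number of I/O operations, over all shapes of the trees and all schedules with work at most $W$, is*

$$\begin{cases}\Theta(n)&\text{for type I},\\ \Theta\!\left(n^2\log(n^2/M)\right)&\text{for type II},\\ \Theta\!\left(n^3/\sqrt M\right)&\text{for type III}.\end{cases}$$

If $Cn\le M=o(n^2/\log n)$, then for large $n$ this covers every fixed polynomial budget $W=n^\kappa$ with $\kappa\ge3|V|+4$. The upper limit on $W$ is tight up to the constant in the exponent: by Theorem 12(a), all three cases collapse to $\Theta(n)$ at work $n^3 2^{O(n^2/M)}$.

## 6 Conclusion

For cache sizes between $5n$ and a small multiple of $n^2$, reducing the I/O of interval DP substantially below $n^3/\sqrt M$ takes work $n^3 2^{\Theta(n^2/M)}$. For CYK with a fixed grammar, the cycles of the grammar determine how much I/O a polynomial amount of recomputation can remove. Lemmas 3 and 4 concern only intervals, and may apply to other computations in which every level depends on all lower levels.

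We have not determined the constant in the exponent, nor how the I/O cost falls between the work bounds of Theorems 6 and 7. It also remains open how these thresholds depend on the grammar when its size grows with $n$.

## A Additional proofs

*Proof of Lemma 3.* Suppose first that some $t\in I$ lies in at least $3u$ members of $\mathcal F$, and take $3u$ such members. Let $\mathcal F_1$ consist of the $u$ with the smallest left endpoints. Among the rest, let $\mathcal F_2$ consist of the $u$ with the largest right endpoints. The union $J$ of the remaining $u$ members is an interval containing $t$. Every point of $J$ up to $t$ lies in all members of $\mathcal F_1$, and every point of $J$ from $t$ onwards lies in all members of $\mathcal F_2$. This is alternative 2.

Now suppose that every point of $I$ lies in fewer than $3u$ members. Scan $I$ from the left, and cut off a piece as soon as it contains at least $u$ members. If 16 pieces are cut off, alternative 1 holds. Otherwise there are at most 15 pieces and a possibly empty remainder.

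Fewer than $17\cdot3u$ members contain an endpoint of $I$ or the right endpoint of a piece. Every other member lies inside the remainder, or inside a piece with its right endpoint removed. Each of these at most 16 sets contains fewer than $u$ members. Hence $|\mathcal F|<51u+16u=67u$, a contradiction. ∎
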